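# Selecting Experiments for Partial Identification: Exact Complexity and Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-potency problem asks for an affordable set of experiments that guarantees the largest reduction in the width of the bounds on a causal query. Maringgele and Etesami (2026) proved it NP-hard by a reduction from knapsack, which leaves open both its exact complexity and the possibility of good approximations. We show that it is $\Sigma_2^p$-hard to approximate at all, already on the three-variable instrumental variable graph with a binary outcome, a single interventional query and $N$ randomized trials of unit cost. For every $\varepsilon>0$ and $k\ge3$, it is $\Sigma_2^p$-hard to tell whether $N^{1/k}$ trials shrink the width from at least $1-\varepsilon$ to at most $\varepsilon$, or whether every set of fewer than $N^{1-1/k}$ trials has potency zero. Unless the polynomial hierarchy collapses, the obstacle remains when potencies can be evaluated for free. We then determine the complexity of the problem on every fixed causal graph. It is trivial, $\Sigma_2^p$-complete, or complete for $\exists\cdot\forall\mathbb R$, the analogue of $\Sigma_2^p$ with a real universal quantifier.

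## 1 Introduction

When observational data only bound a causal effect, an analyst may pay for experiments to narrow the bounds. Maringgele and Etesami (2026) measure a set of experiments by its *potency*, the reduction in width that it guarantees whatever the outcomes. They prove that maximizing potency under a budget is NP-hard (their Theorem 4.1), and they develop pruning rules to shorten the search.

Their reduction uses one confounded treatment–outcome pair per knapsack item, and potency is additive over the pairs. The resulting instances have a pseudo-polynomial algorithm and a fully polynomial approximation scheme (Ibarra and Kim, 1975). The theorem is thus consistent with near-optimal designs always being easy to find. It also leaves open whether the problem is tractable on a fixed graph. We therefore ask: *how hard is it to choose a good set of experiments, beyond the cost of evaluating one?*

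We prove the following.

- **No approximation is possible.** On the instrumental variable graph, with ordinary trials of unit cost, it is $\Sigma_2^p$-hard to distinguish nearly complete identification from zero potency. This holds even if the budget may be exceeded by a factor $N^{1-\eta}$, for any fixed $\eta>0$ (Theorem 3.1).
- **The difficulty lies in the selection.** Unless the polynomial hierarchy collapses, oracles for satisfiability and for exact potencies do not help (Corollary 3.3). Under the same assumption, the residual width $\varepsilon$ in the theorem cannot be replaced by $0$ (Proposition 3.4).
- **Every fixed graph is classified.** One directed edge makes the problem $\Sigma_2^p$-hard. A condition on the hidden parents then decides whether it is $\Sigma_2^p$-complete or $\exists\cdot\forall\mathbb R$-complete (Theorem 4.2).

### 1.1 Related Work

**Experimental design.** The closest result is the NP-hardness theorem above, of which we know no later improvement. For point identification from the graph alone, Akbari et al. (2025) show that minimum-cost design is NP-hard, and Elahi et al. (2024) solve it through MAX-SAT and integer programming. Our results rule out polynomial-time encodings of that kind for max-potency, unless the polynomial hierarchy collapses.

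**Computing causal bounds.** Balke and Pearl (1997) obtain sharp bounds by linear programming, and Zhang et al. (2022) and Duarte et al. (2024) by polynomial programming. Sachs et al. (2023) give sufficient conditions for linearity. Bellot (2026) gives exact conditions when each confounded component has at most two hidden causes. Our Lemma C.2 is a linearization of the same kind. Hardness is known for counterfactual inference (Zaffalon et al., 2024) and causal satisfiability (Bläser et al., 2025), and Boushehrian et al. (2026) show that sharp instrumental bounds need superpolynomially many linear expressions. These works concern a given body of data. Choosing the data adds a quantifier.

**Techniques.** The use of dispersers and codes to create gaps in $\Sigma_2^p$ problems is due to Umans (1999), and was developed by Mossel and Umans (2002) and Ta-Shma et al. (2007). Lemma A.1 follows this approach, using the codes of Parvaresh and Vardy (2005) and the interpolation argument of Guruswami et al. (2009). Certifying the source of a random question through perfect correlation, as in Lemma D.2, is an idea of Fritz (2012). The cardinality argument in Lemma C.1 is that of Rosset et al. (2018).

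## 2 Preliminaries

**Graphs and models.** A graph $\mathcal G$ has observed variables $\mathbf V$ and parentless hidden variables $\mathbf U$. Each observed $V$ has a nonempty set $H_V$ of hidden parents. Following Maringgele and Etesami, we take $\mathcal G$ to be *canonical*: the children of one hidden variable are never all children of another. An observed variable is a *root* if it has no observed parent. "Directed edge" always means an edge between observed variables.

A *model* consists of structural equations and mutually independent, finitely valued hidden variables. Finiteness loses no generality (Duarte et al., 2024). Private noise can be stored as an independent coordinate of a hidden parent. A model is *compatible* if it induces the given distribution $P(\mathbf V)$.

**Instances.** A *statement* is a conjunction of events from one or more worlds, each world being specified by a possibly empty intervention. An instance on $\mathcal G$ consists of:

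- finite supports and the full rational table $P(\mathbf V)$;
- a query $\theta$ and a list $\mathcal A$ of candidate experiments, each a rational linear combination of probabilities of statements;
- nonnegative rational costs, which add over sets, and a budget $B$.

We assume that a compatible model exists. All our reductions guarantee this.

**Potency.** For $a\subseteq\mathcal A$, the worst-case width and the potency are
$$
\mathcal W_\theta(a)=\max\{\theta(M)-\theta(M') : M,M'\text{ compatible},\ e(M)=e(M')\ \forall e\in a\},
$$
$$
pot_\theta(a)=\mathcal W_\theta(\emptyset)-\mathcal W_\theta(a).
$$
This is the coupled formulation in Appendix G.2 of Maringgele and Etesami. The maximum is attained (Lemma C.1), and potency is monotone in $a$. Maximizing potency amounts to minimizing width. The decision problem $\mathrm{MaxPot}(\mathcal G)$ therefore asks, given also a rational $w$, whether some affordable $a$ has $\mathcal W_\theta(a)<w$.

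**Complexity classes.** The class $\exists\mathbb R$ consists of the problems reducible to the existential theory of the reals. Equivalently, these are the problems with a polynomial-time real-RAM verifier whose witness may contain real numbers (Erickson et al., 2020). Consider languages $\mathcal L$ of the form
$$
\alpha\in\mathcal L\iff\exists u\in\{0,1\}^n:\ (\alpha,u)\notin R, \tag{1}
$$
with $n$ polynomial in $|\alpha|$. Taking $R\in\mathrm{NP}$ gives $\Sigma_2^p$. Taking $R\in\exists\mathbb R$ gives the class $\exists\cdot\forall\mathbb R\supseteq\Sigma_2^p$. We write $\Delta_2^p=\mathrm P^{\mathrm{NP}}$. If $\Sigma_2^p=\Delta_2^p$, the polynomial hierarchy collapses.

## 3 Inapproximability of the Max-Potency Problem

The instrumental variable (IV) graph is $Z\to X\to Y$ with a hidden common cause $U$ of $X$ and $Y$. A *trial* at treatment level $x$ reports $P(Y=1\mid do(x))$.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/2)$ and an integer $k\ge3$. Consider instances on the IV graph in which $Y$ is binary, $P(\mathbf V)$ is strictly positive, $\theta=P(Y=1\mid do(x^*))$ and $\mathcal W_\theta(\emptyset)\ge1-\varepsilon$. The candidates are $N$ trials of cost $1$, and $B=N^{1/k}$. It is $\Sigma_2^p$-hard to distinguish the following cases.*

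- ***Yes.** Some affordable set $a$ has $\mathcal W_\theta(a)\le\varepsilon$, and hence $pot_\theta(a)\ge1-2\varepsilon$.*
- ***No.** There is a compatible model whose outcomes, on every set of fewer than $N^{1-1/k}$ trials, leave both bounds unchanged. In particular, all these sets have potency $0$.*

*The same holds with all observed variables binary, on graphs with logarithmically many nodes and a single hidden common cause.*

In the No case one model defeats all small sets. The gap therefore also applies to sequential designs, which choose each trial after seeing the earlier outcomes.

The proof lets the observational table dictate which patterns of potential outcomes may occur. A set of trials is useless if some permitted pattern with $Y_{x^*}=1$ is invisible to it. It nearly determines $\theta$ if every such pattern is visible on almost all of it.

**Example 3.2.** Suppose that units with $Y_{x^*}=0$ respond to three trials with the pattern $000$, that the others respond with $110$, $101$ or $011$, and that nothing else is known. Each single trial misses one of the last three patterns, so it has potency $0$. Any two trials have potency $1/2$. All three have potency $1$, because their outcomes sum to $2\theta$.

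Appendix A builds a family of patterns for which finding a useful set solves an arbitrary $\Sigma_2^p$ problem. Appendix B enforces this family through a positive IV table, while keeping the observational bounds nearly trivial and exactly known.

**Corollary 3.3.** *Unless $\Sigma_2^p=\Delta_2^p$, no polynomial-time algorithm returns, on every Yes instance of Theorem 3.1 on the IV graph, a set of fewer than $N^{1-1/k}$ trials with positive potency. This holds even with oracles for satisfiability and for exact potencies on that graph.*

The corollary excludes every multiplicative approximation ratio and every constant additive error below $1$. It also excludes pruning procedures that always retain an optimal set on a list of fewer than $N^{1-1/k}$ candidates.

These gaps are essentially the largest possible. Potency is at most $1$ here, and running all $N$ trials is at least as good as running any subset. The residual width cannot be removed either.

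**Proposition 3.4.** *On the IV graph, deciding whether some affordable set has $\mathcal W_\theta(a)=0$ is in $\Delta_2^p$.*

So, unless the hierarchy collapses, designing for near identification is strictly harder than designing for exact identification.

## 4 Classifying Causal Graphs

We now fix an arbitrary graph and allow all instances from Section 2.

**Definition 4.1 (Hub).** Let $K\subseteq\mathbf U$ be nonempty. Call an observed variable $V$ a *player* if $K\subseteq H_V$, *inner* if $H_V\subsetneq K$, and *outer* if $H_V\cap K=\emptyset$. The set $K$ is a *hub* if:

1. every observed variable is a player, inner or outer;
2. every non-root is a player;
3. for every player $A$ and outer variable $C$, either $H_C\subseteq H_A$ or $H_C\cap H_A=\emptyset$.

Informally, a hub can carry all the uncertainty about the mechanisms, while the remaining hidden variables act through quantities whose distribution is observed.

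**Theorem 4.2.** *For every fixed canonical graph $\mathcal G$:*

1. *If $\mathcal G$ has no directed edge, all widths and potencies are $0$.*
2. *If $\mathcal G$ has a directed edge and a hub, $\mathrm{MaxPot}(\mathcal G)$ is $\Sigma_2^p$-complete.*
3. *Otherwise, $\mathrm{MaxPot}(\mathcal G)$ is $\exists\cdot\forall\mathbb R$-complete.*

*In cases 2 and 3 it is already hard for the stated class to decide whether the optimal potency is positive, with costs in $\{0,1\}$ and observational bounds $[0,1]$. For every fixed $k\ge3$, hardness persists with the budget gap $N^{1/k}$ versus $N^{1-1/k}$, where $N$ counts the candidates of cost $1$.*

With a hub, evaluating a design is a linear program with exponentially many columns and few rows (Appendix C). Without one, free experiments can certify that two unobserved quantities are independent, so that their joint probabilities multiply real unknowns (Appendix D). In both cases Appendix A supplies the additional quantifier.

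**Example 4.3.**

| Graph | Hub | Complete for |
|---|---|---|
| $X\to Y$, with or without $X\leftrightarrow Y$ | $H_Y$ | $\Sigma_2^p$ |
| IV graph, with or without $Z\leftrightarrow X$ | $H_Y$ | $\Sigma_2^p$ |
| $X\to M\to Y$, with or without $X\leftrightarrow Y$ | none | $\exists\cdot\forall\mathbb R$ |
| Two disjoint confounded treatment–outcome pairs | none | $\exists\cdot\forall\mathbb R$ |
| $X\to Y\leftrightarrow A\leftrightarrow C\leftrightarrow D$ | none | $\exists\cdot\forall\mathbb R$ |

In the third and fourth rows, two non-roots have no common hidden parent. In the last row, $K=H_Y$ is forced, and the pair $(A,C)$ violates the third condition.

## 5 Conclusion

Max-potency lies one quantifier above the evaluation of causal bounds. We determined its complexity on every fixed graph and showed that no approximation is possible even for trials in the IV model. General guarantees for experiment selection will therefore need restrictions beyond a small graph or a fast bounding routine.

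**Limitations.** i) The upper bounds assume a fixed graph, an explicit table, and linear queries and experiments. ii) The reductions for Theorem 4.2 use cross-world quantities and some free experiments. We prove hardness with unit-cost trials only in the setting of Theorem 3.1. iii) The results concern the worst-case width and do not cover expected or best-case width. iv) The two classes in Theorem 4.2 are not known to differ.

# Appendix

## A A Hard Family of Response Patterns

**Lemma A.1.** *Let $\mathcal C$ be $\mathrm{NP}$ or $\exists\mathbb R$, and let $\mathcal L$ satisfy (1) with $R\in\mathcal C$. Fix $\delta\in(0,1)$ and an integer $k\ge3$. To each input $\alpha$ one can assign a $k$-th power $N$, polynomially bounded and computable in polynomial time, and a set $T_\alpha\subseteq\{0,1\}^N$, such that:*

*(a) the language $\{(\alpha,t):t\in T_\alpha\}$ is in $\mathcal C$;*

*(b) if $\alpha\in\mathcal L$, some probability vector $\omega$ on $[N]$ with at most $N^{1/k}$ nonzero entries satisfies $\sum_i\omega_it_i\ge1-\delta$ for all $t\in T_\alpha$;*

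*(c) if $\alpha\notin\mathcal L$, then for every $S\subseteq[N]$ with $|S|<N^{1-1/k}$, some $t\in T_\alpha$ vanishes on $S$.*

*Proof.* **Parameters.** Pad $u$ with ignored bits so that $n\ge\max(2k,1/\delta)$. Put $h=n^{3k}$. By Bertrand's postulate there is a prime $q$ with $n^3h/2\le q\le n^3h$, and we find it by trial division. Put $N=q^k$ and identify $[N]$ with $\mathbb F_q^k$. Since $n^3=h^{1/k}\le q^{1/k}$, we have $h\ge q^{1-1/k}$. Therefore
$$
h^k\ge N^{1-1/k},\qquad khn\le 2kq/n^2\le q/n\le\delta q. \tag{2}
$$
An irreducible $E\in\mathbb F_q[\mathsf X]$ of degree $n$ can be found deterministically in time polynomial in $n$ and $q$ (Shoup, 1990). Let $\mathbb F=\mathbb F_q[\mathsf X]/(E)$, and identify $u\in\{0,1\}^n$ with $\sum_iu_i\mathsf X^{i-1}\in\mathbb F$.

**The family.** For a nonzero $Q\in\mathbb F_q[\mathsf Y_0,\dots,\mathsf Y_{k-1}]$ of degree below $h$ in each variable, let
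$$
Q^*(\mathsf Y)=Q(\mathsf Y,\mathsf Y^h,\dots,\mathsf Y^{h^{k-1}}).
$$
Distinct monomials remain distinct, so $Q^*$ is nonzero, of degree below $h^k\le N$. Put $t\in T_\alpha$ if some such $Q$ satisfies both of the following:

- $Q(i)=0$ for all $i\in\mathbb F_q^k$ with $t_i=0$;
- $(\alpha,u)\in R$ for all $u\in\{0,1\}^n$ with $Q^*(u)=0$ in $\mathbb F$.

**Proof of (a).** A certificate contains $Q$, the list of roots of $Q^*$ in $\mathbb F$, and a witness for $(\alpha,u)\in R$ for each listed root $u$ with binary coefficients. To check that the list is complete, compare the product of its linear factors with $\gcd(Q^*,\mathsf Y^{q^n}-\mathsf Y)$. Repeated squaring modulo $Q^*$ computes this gcd in polynomial time.

**Proof of (b).** Take $u$ with $(\alpha,u)\notin R$. Let $f_j\in\mathbb F_q[\mathsf X]$ be the representative of $u^{h^j}$ of degree below $n$. Let $\omega$ be the law of $(f_0(c),\dots,f_{k-1}(c))$ for uniform $c\in\mathbb F_q$. It has at most $q=N^{1/k}$ nonzero entries.

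Let $Q$ certify $t\in T_\alpha$. Then $Q^*(u)\ne0$. The polynomial $Q(f_0,\dots,f_{k-1})\in\mathbb F_q[\mathsf X]$ is congruent to $Q^*(u)$ modulo $E$, so it is nonzero. By (2) its degree is below $\delta q$. Thus $Q$ is nonzero on a set of $\omega$-mass at least $1-\delta$, and $t$ equals $1$ on this set.

**Proof of (c).** By (2), $|S|<h^k$, the number of coefficients of $Q$. Hence some nonzero $Q$ vanishes on $S$. Every $u$ has $(\alpha,u)\in R$, so $Q$ certifies the indicator vector of $[N]\setminus S$. ∎

## B Hardness on the Instrumental Variable Graph

### B.1 The construction

Let $\mathcal L\in\Sigma_2^p$. Fix $\delta\le\varepsilon/4$ with $1/\delta$ an integer, and apply Lemma A.1. The Cook–Levin theorem gives, in polynomial time, a 3-CNF $\phi(t,b)$ with $T_\alpha=\{t:\exists b\ \phi(t,b)\}$. We may assume that no clause repeats a variable.

Add variables $g$ and $o$, and let $\Phi$ have the clauses
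$$
g\vee\neg t_i,\qquad \neg o\vee t_i\quad(i\in[N]),\qquad \neg g\vee o\vee C\quad(C\in\phi).
$$
Each has at most five literals. The all-zero and all-one assignments satisfy $\Phi$, as does every assignment with $g=1$, $o=0$ and $\phi(t,b)$ true. Conversely, in every satisfying assignment,
$$
g=0\Rightarrow t=\mathbf 0,\qquad g=1\Rightarrow t\in T_\alpha\cup\{\mathbf 1\}. \tag{3}
$$

Put $m=4/\delta+1$. The levels of $X$ are the variables of $\Phi$ together with new symbols $s_1,\dots,s_m,\bot$. Let $n_X$ be their number. We identify a positive literal $v$ with the cell $(X,Y)=(v,1)$, and a negative literal $\neg v$ with $(v,0)$. The levels of $Z$ and an auxiliary kernel $P_0$ are as follows.

| Level $z$ | Nonzero masses of $P_0(x,y\mid z)$ |
|---|---|
| $(C,j)$, for $C\in\Phi$ and $j\in[m]$ | $1/m$ on each literal of $C$; the remainder on $(s_j,0)$ |
| $\mathrm{index}$ | $1/m$ on each $(s_j,1)$ |
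| $\mathrm{pin}$ | $\delta$ on $(g,0)$; $\delta$ on $(g,1)$; $1-2\delta$ on $(\bot,0)$ |

Let $Z$ be uniform, put $\gamma=\delta/|supp(Z)|$, and define the strictly positive table
$$
P(x,y\mid z)=(1-\gamma)P_0(x,y\mid z)+\frac{\gamma}{2n_X}.
$$
The target level is $x^*=g$. Candidate $e_i$ is the trial at level $t_i$. Finally, put $\lambda=(1-\gamma)\delta+\gamma/(2n_X)\le2\delta$. The construction takes polynomial time.

### B.2 Constraints on compatible models

Write $X_z$ and $Y_x$ for the potential values, which are functions of $U$. Since $Z$ is independent of $U$, we have $P(x,y\mid z)=P(X_z=x,Y_x=y)$.

**Lemma B.1.** *In every compatible model, $\lambda\le\theta\le1-\lambda$. Moreover, with probability at least $1-\delta$, the assignment $v\mapsto Y_v$ satisfies $\Phi$.*

*Proof.* For $y\in\{0,1\}$ we have $P(Y_g=y)\ge P(g,y\mid\mathrm{pin})=\lambda$, which gives the bounds.

For each $z$, the cell $(X_z,Y_{X_z})$ lies outside the support of $P_0(\cdot\mid z)$ with probability at most $\gamma$. With probability at least $1-\delta$, it therefore lies in that support for all $z$ at once. On this event, the level $\mathrm{index}$ shows that $Y_{s_j}=1$ for some $j$. For this $j$ and any clause $C$, the cell at level $(C,j)$ cannot be $(s_j,0)$. So it is a literal of $C$, and the assignment makes this literal true. ∎

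### B.3 Achievability of the bounds

**Lemma B.2.** *For each satisfying assignment $\sigma$ of $\Phi$ there is a compatible model $M_\sigma$ with*
$$
\theta(M_\sigma)=\lambda+(1-2\lambda)\sigma_g,\qquad
e_i(M_\sigma)=(1-\gamma)\bigl(\delta+(1-2\delta)\sigma_{t_i}\bigr)+\gamma/2 .
$$

*Proof.* A unit is *regular* with probability $1-\gamma$ and *noisy* otherwise. All random choices below are stored in $U$.

**Regular units.** Masses in this part are conditional on being regular. The outcomes at the variables of $\Phi$ are given by $\sigma$, by the all-zero assignment or by the all-one assignment, with probabilities $1-2\delta$, $\delta$ and $\delta$. We call the last two groups the *reserves*. Each unit also has an independent uniform index $J\in[m]$. Put $Y_{s_j}=\mathbf 1[J=j]$ and $Y_\bot=0$.

We choose the treatments so as to reproduce $P_0$. At level $\mathrm{index}$, a unit takes $s_J$. At level $\mathrm{pin}$, the reserves take $g$ and all others take $\bot$.

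At level $(C,j)$, each unit with $J=j$ takes the variable of the first literal of $C$ that it satisfies. This places total mass $1/m$ on the literals. To bring each literal up to $1/m$, we need a further total of $(|C|-1)/m\le4/m$. The units with $J\ne j$ in each reserve have mass $\delta(m-1)/m=4/m$. We can therefore fill the positive literals from the all-one reserve and the negative literals from the all-zero reserve. All remaining units have $J\ne j$. They take $s_j$ and show outcome $0$.

**Noisy units.** Such a unit takes a uniformly random treatment $x_0$, the same for all $z$. Its outcomes are independent fair bits, except that $Y_g=\sigma_g$ when $x_0\ne g$. Its observed cell is uniform, so the whole model is compatible.

The formula for $e_i$ is immediate. For the query,
$$
\theta(M_\sigma)=(1-\gamma)\bigl(\delta+(1-2\delta)\sigma_g\bigr)+\gamma\Bigl(\frac1{2n_X}+\Bigl(1-\frac1{n_X}\Bigr)\sigma_g\Bigr),
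$$
which equals $\lambda$ for $\sigma_g=0$ and $1-\lambda$ for $\sigma_g=1$. ∎

### B.4 Proof of Theorem 3.1

By Lemma B.1, and Lemma B.2 for the two constant assignments, the sharp observational bounds are $[\lambda,1-\lambda]$. Their width is at least $1-4\delta\ge1-\varepsilon$.

**Yes.** Let $\alpha\in\mathcal L$. Take $\omega$ from Lemma A.1(b), and let $a$ consist of the trials in its support, so that $a$ is affordable. In any compatible model, put $D=Y_g-\sum_i\omega_iY_{t_i}$. Always $|D|\le1$. By (3) and Lemma B.1, $D\in[0,\delta]$ with probability at least $1-\delta$. Taking expectations gives
$$
-\delta\le\theta-\sum_i\omega_ie_i\le2\delta .
$$
Two models that agree on $a$ therefore differ in $\theta$ by at most $3\delta\le\varepsilon$.

**No.** Let $\alpha\notin\mathcal L$ and $|S|<N^{1-1/k}$. Lemma A.1(c) gives $t\in T_\alpha$ vanishing on $S$. Extend it to a satisfying assignment $\sigma$ of $\Phi$ with $g=1$ and $o=0$. By Lemma B.2, $M_\sigma$ and $M_{\mathbf 0}$ agree on all trials in $S$, and they attain $1-\lambda$ and $\lambda$. Hence the outcomes of $M_{\mathbf 0}$ on $S$ change neither bound.

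**Binary variables.** Before defining $\gamma$ and $n_X$, pad both supports to powers of two. New levels of $Z$ copy $\mathrm{index}$. New levels of $X$ have no mass under $P_0$, and regular units have outcome $0$ there. The proof above is unaffected.

Now replace $Z$ and $X$ by their bits. The bits of $Z$ are independent roots. Each bit of $X$ has as parents $U$ and all bits of $Z$, and $Y$ has as parents $U$ and all bits of $X$. The query and the trials intervene on all bits of $X$. Grouping or splitting bits converts compatible models on either graph into compatible models on the other, preserving the query and all outcomes. The table has the same size, so the number of nodes is logarithmic in it. ∎

### B.5 Proof of Corollary 3.3

The set $\{U\}$ is a hub of the IV graph. By Lemma C.2 below, an NP oracle can therefore simulate both oracles. Run the supposed algorithm for its polynomial time bound. Accept if it returns a set of fewer than $N^{1-1/k}$ trials with positive potency. This accepts all Yes instances and no No instance, so $\Sigma_2^p\subseteq\Delta_2^p$. ∎

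## C Upper Bounds

### C.1 Arbitrary graphs

**Lemma C.1.** *The maximum defining $\mathcal W_\theta(a)$ is attained. For fixed $\mathcal G$, the condition $\mathcal W_\theta(a)\ge w$ is in $\exists\mathbb R$. Hence $\mathrm{MaxPot}(\mathcal G)\in\exists\cdot\forall\mathbb R$.*

*Proof.* Collect the observational probabilities, the query and all outcomes of a model in a vector of dimension $d$. This vector is the average of its conditional versions given any one hidden variable. By Carathéodory's theorem, we can reweight that variable to have at most $d+1$ values without changing the vector. Do this for each hidden variable in turn.

There are finitely many structural equations on these supports, and the vector depends continuously on the hidden laws. So the set of attainable vectors is compact.

For fixed $\mathcal G$ there are at most $(d+1)^{|\mathbf U|}$ hidden configurations, which is polynomial in the input size. A real verifier guesses the hidden laws and structural tables of two models. It then checks compatibility, agreement on $a$, and $\theta(M)-\theta(M')\ge w$ by direct summation. Guessing an affordable $a$ puts the problem in the form (1). ∎

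### C.2 Graphs with a hub

**Lemma C.2.** *If $\mathcal G$ has a hub, then $\mathcal W_\theta(a)\ge w$ is in $\mathrm{NP}$, and $\mathcal W_\theta(a)$ is computable in polynomial time with an NP oracle. Hence $\mathrm{MaxPot}(\mathcal G)\in\Sigma_2^p$.*

*Proof.* Let $K$ be a hub, with inner variables $\mathbf I$ and outer variables $\mathbf O$. All of these are roots. For a player $A$, let $\mathbf O_A=\{C\in\mathbf O:H_C\subseteq H_A\}$.

A *type* $\tau$ consists of a value of $\mathbf I$ and a table for each player $A$. The table gives the value of $A$ from its observed parents and from the *natural* values of $\mathbf O_A$, meaning their values without intervention. A type has polynomial size. Together with a value of $\mathbf O$, it determines every variable in every world. Averaging over the known law $P(\mathbf O)$ defines $P(s\mid\tau)$ for each statement $s$, and this number is computable in polynomial time.

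We claim that compatible models give exactly the assignments $P(s)=\sum_\tau\mu(\tau)P(s\mid\tau)$, where $\mu$ is a probability vector with
$$
\sum_\tau\mu(\tau)P(\mathbf v\mid\tau)=P(\mathbf v)\quad\text{for all }\mathbf v. \tag{4}
$$

**From models to types.** Join two hidden variables outside $K$ when they share an outer child, and call the connected components *blocks*. The hidden parents of each outer variable lie in one block. Let $\mathbf O_\beta$ be the possibly empty set of outer variables belonging to block $\beta$. By the third hub condition, a player $A$ with one parent in $\beta$ has all of $\beta$ as parents, and then $\mathbf O_\beta\subseteq\mathbf O_A$.

Generate each block as follows. Draw $\mathbf O_\beta$. Independently draw a list $\Lambda_\beta$ holding, for each value of $\mathbf O_\beta$ of positive probability, a sample from the conditional law of the block. Then select the entry indexed by $\mathbf O_\beta$. This preserves the joint law of the hidden variables.

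Given the variables in $K$ and all the lists, $\mathbf I$ is fixed, and each player $A$ is a function of its observed parents and of $\mathbf O_A$. This defines a random type independent of $\mathbf O$, with table entries for null values filled arbitrarily. Its law $\mu$ has the required properties.

**From types to models.** Let $\mu$ satisfy (4). Take any compatible model, and keep its hidden variables and its equations for $\mathbf I$ and $\mathbf O$. By (4), $\mu$ gives $\mathbf I$ the same law as this model does. Add to one variable in $K$ an independent list of samples from $\mu(\cdot\mid\mathbf I=\mathbf i)$, one for each $\mathbf i$ of positive probability.

From its hidden parents, each player $A$ can compute the natural values of $\mathbf I$ and $\mathbf O_A$. It selects the type indexed by $\mathbf I$ and applies its own table. The selected type has law $\mu$. It depends only on $K$, so it is independent of $\mathbf O$. This proves the claim.

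**Complexity.** It follows that $\mathcal W_\theta(a)$ is the value of a linear program in two vectors $\mu,\mu'$. The program has polynomially many equality constraints, and each column is computable in polynomial time from its type. Its optimum is attained at a basic solution, which has polynomial support and, by Cramer's rule, polynomial bit length. Such a solution certifies $\mathcal W_\theta(a)\ge w$. The optimal value also has polynomial bit length, so binary search and rational reconstruction recover it with an NP oracle. ∎

### C.3 Proof of Proposition 3.4

The argument works for any graph with a hub. By the proof of Lemma C.2, the attainable vectors $(\theta,(e)_{e\in\mathcal A})$ form a polytope $\Pi$. It is the convex hull of the images of basic solutions of (4), whose descriptions have length at most a fixed polynomial.

Using the NP oracle, repeatedly find a solution within this length whose image lies outside the affine hull of the images found so far. After at most $|\mathcal A|+2$ successful rounds, we know the linear space $F$ spanned by $\Pi-\Pi$.

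By convexity, $\Pi-\Pi$ contains a neighbourhood of $0$ in $F$. So $\mathcal W_\theta(a)=0$ exactly when every vector of $F$ that vanishes on $a$ has zero $\theta$-coordinate. Linear algebra tests this in polynomial time. One more NP query decides whether an affordable set passes the test. ∎

## D Hardness on General Graphs

### D.1 Registers and switches

In this appendix every observed variable takes values in $\{0,1\}^L$, where $2^L$ is polynomially bounded. For each non-root $Y$, designate one observed parent. Let $Y(x)$ be the value of $Y$ when this parent is set to $x$ and all its other observed parents are set to $0$. The *registers* of $Y$ are
$$
Y[x]=Y(x)\oplus Y(0),\qquad x\ne0 .
$$
In every model they are functions of $H_Y$.

Conversely, any functions of $H_Y$ can be prescribed as registers. Use the equation $Y=\nu_Y\oplus Y[x]$, where $x$ is the value of the designated parent, $Y[0]=0$, and $\nu_Y$ is private uniform noise. With these equations the non-roots are uniform, and independent of each other and of the roots, whatever the registers contain. All models we construct use these equations, with unused registers set to $0$.

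Call a quantity *readable* if it is an explicitly given function of boundedly many registers and root values. The expectation of a rational readable quantity is a linear combination of $2^{O(L)}$ probabilities of statements. It is therefore a legitimate query or experiment, and so is a sum of polynomially many such expectations.

**Lemma D.1 (Switch).** *Let $g$ be a readable bit and $\theta=\mathbb E[g]$. Suppose that each constant value of $g$ occurs in some compatible model, and that every candidate has the form $\mathbb E[gF]$. Then the observational bounds are $[0,1]$. Moreover, $pot_\theta(a)=0$ if and only if some compatible model has $g=1$ almost surely and $\mathbb E[F]=0$ for every member of $a$.*

*Proof.* The bounds are clear. We have $\mathcal W_\theta(a)=1$ exactly when a model with $g=1$ almost surely and a model with $g=0$ almost surely agree on $a$. In the latter model every outcome is $0$. ∎

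### D.2 Certifying independence

**Lemma D.2.** *Suppose $\mathcal G$ has a directed edge and no hub. For each $\ell$, one can construct in time $2^{O(\ell)}$ a table $P(\mathbf V)$ with $L=O(\ell)$, a readable bit $g$, readable strings $\xi,\zeta\in\{0,1\}^\ell$ and a readable event $\mathrm{Pass}$, such that:*

*(a) in every compatible model where $\mathrm{Pass}$ holds almost surely, $\xi$ and $\zeta$ are independent;*

*(b) for any laws of $\xi$ and $\zeta$ and any constant value of $g$, some compatible model has these laws and this value, and satisfies $\mathrm{Pass}$ almost surely.*

*Proof.* The *display* of a root is its value. The display of a non-root is one fixed register. We divide displays into boundedly many disjoint *fields*, so that each field of $V$ is a function of $H_V$. The bit $g$ is a separate field of some non-root.

Call a random variable *$H$-measurable* if it is almost surely a function of the hidden variables in $H$. After discarding null values, every hidden configuration has positive probability. Changing one hidden variable at a time then shows:

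> (∗) A variable that is both $H$-measurable and $H'$-measurable is $(H\cap H')$-measurable.

**The question test.** Let $(s_0,s_1)$ be a readable pair of strings of equal length. Let $C$ be a root with a hidden parent $U\notin H$. Give every child of $U$ a new one-bit field, and let $d$ be the one belonging to $C$. Also give $C$ a new *answer* field. The test requires all these one-bit fields to agree, and the answer to equal $s_d$. Our table will make $d$ a fair bit.

Suppose the test passes almost surely and $(s_0,s_1)$ is $H$-measurable. Since $\mathcal G$ is canonical, $U$ is the only common hidden parent of its children. By (∗), $d$ is a function of $U$. For $j\in\{0,1\}$, fix a value of $U$ giving $d=j$. The string $s_j$ does not depend on $U$, and it equals the answer of $C$ at this fixed value. So $s_j$ is $H_C$-measurable. By (∗), the pair is $(H\cap H_C)$-measurable.

**Shrinking the source.** Start with a non-root $Y$ and $K_0=H_Y$. Suppose there is an observed variable $V_j$ such that

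- $K_{j-1}\cap H_{V_j}$ is a nonempty proper subset of $K_{j-1}$, and
- $V_j$ is a non-root, or $H_{V_j}\not\subseteq K_{j-1}$.

Then put $K_j=K_{j-1}\cap H_{V_j}$ and repeat. The process stops at some nonempty $K=K_m$, where $m<|\mathbf U|$.

Relative to $K$, every non-root is a player or outer, and every root is a player, inner or outer. Since $K$ is not a hub, one of two cases holds.

- *Case 1.* Some non-root $Y'$ is outer.
- *Case 2.* All non-roots are players, and some player $A$ and outer root $C$ have hidden variables $U'\in H_C\cap H_A$ and $U''\in H_C\setminus H_A$.

**The tests.** Let $\xi_0$ be a field of $Y$. For $j=1,\dots,m$, proceed as follows.

- If $V_j$ is a non-root, test that a new field of $V_j$ equals $\xi_{j-1}$, and put $\xi_j=\xi_{j-1}$.
- If $V_j$ is a root, split $\xi_{j-1}$ into halves $(s_0,s_1)$. Apply the question test at $V_j$ with a hidden parent outside $K_{j-1}$, and put $\xi_j=s_0\oplus s_1$.

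Choose the length of $\xi_0$, which is $O(\ell)$, so that $\xi_m=(\xi,\kappa)$ with $\xi$ of length $\ell$ and $\kappa$ of length $2\ell$.

In Case 1, let $\zeta$ be a new field of $Y'$. In Case 2, give $A$ a new field $\pi$ of length $2\ell$, and write $\pi\oplus\kappa=(s_0',s_1')$. Apply the question test to this pair at $C$ with hidden parent $U''$, and put $\zeta=s_0'\oplus s_1'$. Let $\mathrm{Pass}$ be the event that all tests pass.

**The table.** For each question test, one fair bit is copied into the corresponding one-bit fields of all the root children. These bits, all other bits of the roots, and all bits of the observed values of the non-roots are independent and fair.

**Proof of (a).** By induction, using (∗) and the question test, $\xi_j$ is $K_j$-measurable. So $\xi$ and $\kappa$ are $K$-measurable.

In Case 1, $\zeta$ is $H_{Y'}$-measurable. In Case 2, $\pi\oplus\kappa$ is $H_A$-measurable because $K\subseteq H_A$. The last test then makes $\zeta$ measurable with respect to $H_C$. In both cases $\zeta$ depends only on hidden variables outside $K$, so it is independent of $\xi$.

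**Proof of (b).** All random quantities introduced here are mutually independent. Store each question bit in the hidden variable used by its test. In one variable of $K$, store $\xi$ with the desired law, a uniform $\kappa$, and a uniform mask $\rho_j$ for each root $V_j$.

Working backwards from $\xi_m=(\xi,\kappa)$, set $\xi_{j-1}=(\rho_j,\rho_j\oplus\xi_j)$ at root steps and $\xi_{j-1}=\xi_j$ at the others. The variable $Y$ and all the $V_j$ are players, so they can compute the fields that their tests require.

In Case 1, store $\zeta$ with the desired law in a hidden parent of $Y'$. In Case 2, store $\zeta$ and a uniform mask $\rho$ in $U'$, and put $(s_0',s_1')=(\rho,\rho\oplus\zeta)$. Then $A$ can display $\pi=(s_0',s_1')\oplus\kappa$, and $C$ can answer its question. Set $g$ to the desired constant and fill unused positions with private fair bits. All tests pass.

It remains to check the law of the roots. Condition on the question bits and on $\xi_m$. Given the masks with index above $j$, which determine $\xi_j$ and all later answers, the answer at step $j$ is uniform because of $\rho_j$. So the answers along the chain are jointly uniform, and independent of the questions and of $\xi_m$.

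In Case 2, the answer of $C$ is uniform given the questions and the chain answers, because of $\rho$. Given all of these, $\pi$ is uniform because of $\kappa$. The roots thus have the prescribed law, and by Section D.1 so does $\mathbf V$. ∎

### D.3 A polynomial system for the patterns

We use the theorem of Abrahamsen et al. (2022) that the following problem, ETR-INV, is $\exists\mathbb R$-complete: given equations of the forms $y_i=1$, $y_i+y_j=y_l$ and $y_iy_j=1$, decide whether they have a solution with all variables in $[1/2,2]$.

**Lemma D.3.** *Let $T_\alpha$ be as in Lemma A.1 with $\mathcal C=\exists\mathbb R$. From $\alpha$, one can compute in polynomial time a system in $z_1,\dots,z_r$ consisting of rational affine equations and equations $z_iz_j=z_l$. Its nonnegative solutions lie in $[0,1]^r$, and their projection onto the first $N$ coordinates is $T_\alpha$.*

*Proof.* Reduce the question $t\in T_\alpha$ to ETR-INV. After renaming, the instances for all $t\in\{0,1\}^N$ use one polynomially long list of variables $y$. There are then polynomially many possible equations $p(y)=0$. In polynomial time we can construct a NAND circuit that computes from $t$, for each $p$, the bit $c_p$ saying whether $p(y)=0$ occurs in the instance.

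Impose $t_i^2=t_i$ for each $i$, the equation $c=1-c'c''$ for each gate, and $c_p\,p(y)=0$ for each $p$. Substitute $y_i=1/2+3y_i'/2$. The solutions with all variables in $[0,1]$ project onto $T_\alpha$.

The equations have degree at most three. Introduce a variable for each nonlinear monomial, defined by at most two product equations. These new variables also lie in $[0,1]$. Finally, add a variable $\bar z$ and the equation $z+\bar z=1$ for each variable $z$. ∎

### D.4 Proof of Theorem 4.2

Without directed edges, an intervention changes no other variable. Every statement then has a probability determined by $P(\mathbf V)$, which proves case 1. The upper bounds in cases 2 and 3 are Lemmas C.2 and C.1.

For the lower bounds, apply Lemma A.1 with $\delta=1/2$ to a language $\mathcal L$ in the relevant class. We construct an instance as in Lemma D.1, with $N$ candidates of cost $1$ and some *checks* of cost $0$, such that for every $S\subseteq[N]$,
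$$
pot_\theta(S\cup\text{checks})=0\iff\text{some }t\in T_\alpha\text{ vanishes on }S. \tag{5}
$$
This suffices, with $B=N^{1/k}$ and $w=1$. If $\alpha\in\mathcal L$, no $t\in T_\alpha$ vanishes on the support of $\omega$, so an affordable set has positive potency. If $\alpha\notin\mathcal L$, then (5) and monotonicity give potency $0$ to every set of cost below $N^{1-1/k}$.

**$\Sigma_2^p$-hardness with a directed edge.** Take $\phi(t,b)$ as in Section B.1, and let $P(\mathbf V)$ be uniform. Choose $L$ large enough that $g$ and the variables of $\phi$ can be the first bits of distinct registers of one non-root. By Section D.1, every constant assignment to these bits occurs in a compatible model.

Let $\theta=\mathbb E[g]$, and let candidate $i$ be $\mathbb E[gt_i]$. The only check is $\mathbb E[gF]$, where $F$ counts the violated clauses of $\phi$. By Lemma D.1, zero potency means that in some compatible model with $g=1$, almost surely $\phi$ holds and $t$ vanishes on $S$. This is equivalent to the right side of (5).

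**$\exists\cdot\forall\mathbb R$-hardness without a hub.** Take the system of Lemma D.3. Apply Lemma D.2 with the least $\ell$ such that $2^\ell>r$, and identify $1,\dots,r$ with distinct nonzero strings. Let $\theta=\mathbb E[g]$. For $i\le N$, let candidate $i$ be $\mathbb E\bigl[g\,\mathbf 1[\xi=i]\bigr]$. The checks are $\mathbb E[gF]$ for the following $F$:

- the indicator that $\mathrm{Pass}$ fails;
- $\mathbf 1[\xi=i]-\mathbf 1[\zeta=i]$, for each $i\le r$;
- $c_0+r\sum_ic_i\mathbf 1[\xi=i]$, for each affine equation $c_0+\sum_ic_iz_i=0$;
- $r^2\,\mathbf 1[\xi=i,\zeta=j]-r\,\mathbf 1[\xi=l]$, for each equation $z_iz_j=z_l$.

Suppose a compatible model has $g=1$ almost surely and makes the checks and the candidates in $S$ vanish. Then $\mathrm{Pass}$ holds almost surely, so $\xi$ and $\zeta$ are independent. The numbers $z_i=rP(\xi=i)=rP(\zeta=i)$ form a nonnegative solution of the system, and they vanish on $S$. Their first $N$ coordinates give the required $t\in T_\alpha$.

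Conversely, extend such a $t$ to a solution $z\in[0,1]^r$. Consider the law with mass $z_i/r$ on each $i$ and the remaining mass on $0$. By Lemma D.2(b), some compatible model has $g=1$, satisfies $\mathrm{Pass}$, and gives both $\xi$ and $\zeta$ this law. They are independent by Lemma D.2(a), so all checks and all candidates in $S$ vanish. Lemma D.1 now gives (5). ∎
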